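# The Cost of Measuring Hooke's Constant: Exact Rates for Self-Tuned Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's method is a critically damped oscillator, and critical damping requires the strong convexity constant. A natural remedy is to measure this constant along the trajectory, by the Polyak ratio or by a secant, and to use the smallest reading so far. We determine the cost of doing so. At condition number $\kappa$, the worst-case complexity is $\Theta(\kappa^{3/5}\log(1/\epsilon))$ for the Polyak ratio and $\Theta(\kappa^{4/5}\log(1/\epsilon))$ for the secant. This improves the known exponents $3/4$ and $1$, and shows that neither method reaches $1/2$. Moreover, critical damping is no longer the best choice. Among ***all*** laws that convert the reading into a momentum, the optimal exponents are $1/\sqrt3$ and $\sqrt3-1$, and both are attained by ***under damping***.

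## 1 Introduction

We consider the problem
$$x^*=\operatorname*{argmin}_{x\in\mathbb R^d}f(x),$$
where $f$ is $L$-smooth and $\mu$-strongly convex, and we write $\kappa=L/\mu$. Gradient descent reaches relative accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ iterations without knowing $\mu$. Nesterov's accelerated gradient (NAG) algorithm needs only $O(\sqrt\kappa\log(1/\epsilon))$ iterations (Nesterov, 2004). Its momentum, however, is computed from $\mu$, which is rarely known.

Yang et al. (2016) explain this dependence physically. They view NAG as a massive particle in a viscous fluid, read the Polyak-Łojasiewicz condition as Hooke's law with spring constant $\mu$, and identify Nesterov's momentum with critical damping. They also consider damping of order $(\mu/L)^s$ and observe that $s=1/2$ is best. They take $\mu$ as given, but their picture suggests what to do when it is not: *measure* the spring while the particle moves.

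Two algorithms in the literature work this way.

- Barré et al. (2020) replace $\mu$ by the Polyak ratio $\|\nabla f\|^2/(2(f-f^*))$, where $f^*$ is the optimal value. With the smallest ratio seen so far, they prove complexity of order $\kappa^{3/4}$. With the current ratio, their guarantee is that of gradient descent.
- The NAG-free method of Cavalcanti et al. (2025) uses secants of the gradient and does not need $f^*$. Its global guarantee is that of gradient descent, and it accelerates locally under additional regularity.

These analyses leave open whether such a substitution preserves the rate $\sqrt\kappa$, and if not, what the true rate is.

**Our Contribution (I):** We find the exact worst-case exponent of critical damping at the smallest reading. It is $3/5$ for the Polyak ratio and $4/5$ for the secant. The upper bounds come from a second conservation principle: the total **fluctuation of the force** is controlled by the **kinetic** energy, which is only a small part of the energy of an over damped particle. The lower bounds come from a valley that spends this whole budget on deceiving the measurement.

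**Our Contribution (II):** We optimize over all damping laws. The best exponents are $1/\sqrt3$ and $\sqrt3-1$, and they are attained by changing one power in Nesterov's formula. Table 1 summarizes the results.

*Table 1: The exponent $\theta$ in the complexity $\kappa^\theta\log(1/\epsilon)$. Bold entries have matching upper and lower bounds.*

| Estimate of $\mu$ | Previous upper bound | Critical damping | Best damping law |
|---|---|---|---|
| Smallest Polyak ratio | $3/4$ | $\mathbf{3/5}$ | $\mathbf{1/\sqrt3}\approx0.577$ |
| Smallest secant | $1$ | $\mathbf{4/5}$ | $\mathbf{\sqrt3-1}\approx0.732$ |
| Current Polyak ratio | $1$ | in $[3/5,\,2/3]$ | in $[1/\sqrt3,\,(\sqrt5-1)/2]$ |

Another line of research handles an unknown $\mu$ by testing a guess against the progress made over many iterations, and reaches the exponent $1/2$ (Nesterov, 2013; Lan et al., 2023). See also the recent adaptive methods of Jiang et al. (2026) and Kuruzov et al. (2026). Our lower bounds show that these two local measurements cannot replace such tests, whatever damping law is used.

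We work under the following assumptions.

**Assumption 1** ($L$-smooth). $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$. The algorithm knows $L$.

**Assumption 2** ($\mu$-strongly convex). The function $f-\frac\mu2\|\cdot\|^2$ is convex. The algorithm does not know $\mu$.

We normalize $L=1$, $x^*=0$ and $f^*=0$, so that $\kappa=1/\mu$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend at most on the power $s$ introduced below. We use one published result.

**Interpolation theorem** (Taylor et al., 2017). Finitely many triples $(z_i,G_i,F_i)$ are the points, gradients and values of an $\ell$-smooth convex function if and only if, for all $i,j$,
$$F_i\ge F_j+\langle G_j,z_i-z_j\rangle+\frac1{2\ell}\|G_i-G_j\|^2.\tag{1}$$

## 2 From Self-Tuned Algorithms to Oscillators

### 2.1 A Unified Framework for Measured Damping

Starting at rest, $y_0=x_0$, the algorithm takes
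$$x_k=y_{k-1}-\nabla f(y_{k-1}),\qquad y_k=x_k+(1-c_k)(x_k-x_{k-1}),\qquad k\ge1.\tag{2}$$
In the correspondence of Yang et al. (2016), with one iteration as the unit of time, this is a particle with mass between $1/2$ and $1$ and *damping coefficient* $c_k\in[0,1]$. The damping is chosen in three steps.

First, a *gauge* produces a reading:
$$\text{Polyak: }\ q_k=\frac{\|\nabla f(x_k)\|^2}{2f(x_k)},\qquad\qquad\text{secant: }\ q_k=\frac{\|\nabla f(y_{k-1})-\nabla f(y_{k-2})\|}{\|y_{k-1}-y_{k-2}\|}.$$
The secant version starts with one plain gradient step, from $y_{-1}$ to $x_0$. If a denominator vanishes, the previous reading is repeated, with $q_0=1$. For both gauges, $\mu\le q_k\le1$.

Second, the readings give an estimate $\hat q_k$. Unless stated otherwise, $\hat q_k=\min_{j\le k}q_j$.

Third, a *damping law* $\psi:(0,1]\to[0,1]$ sets $c_k=\psi(\hat q_k)$. Our main examples are the power laws
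$$\psi_s(q)=\frac{2q^s}{1+q^s}\in[q^s,2q^s],\qquad\tfrac12\le s<1.$$

Critical damping is $s=1/2$. With the Polyak gauge it gives the second accelerated variant of Barré et al. (2020), and taking $\hat q_k=q_k$ gives their first. With the secant gauge it gives the core of NAG-free, here with known $L$ and the initialization above.

We measure performance by the *relaxation time* $\mathcal T(\kappa)$. It is the infimum of all $T$ for which $e^{k/T}f(x_k)/f(x_0)$ is bounded uniformly in $k$, $d$, $f$ and the starting point.

### 2.2 A Physical System: A Particle in a Rough Valley

This subsection is motivation and is not used in the proofs.

Release a particle with unit energy in a valley of stiffness $\mu$, with damping $c\gg\sqrt\mu$. It creeps down in time $c/\mu$, at speed $\sqrt\mu/c$. Suppose that the walls also push it sideways, in directions that keep changing. Inertia averages these pushes out, so they barely affect the descent. The gauge, however, sees them in full.

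We will show that the sum of the squared pushes can be as large as the kinetic energy $\mu/c^2$, and no larger. This is $\mu^2/c^3$ per step. The Polyak gauge can therefore read $q\approx\mu^2/c^3$. The secant gauge divides a push by the speed, and can read $q\approx\sqrt{\mu/c}$.

Such a false reading sustains the excessive damping when $c=q^s$. Solving for $c$ gives the descent times $\kappa^{(1+s)/(1+3s)}$ and $\kappa^{2/(2+s)}$. In a smooth valley the reading is correct, and the time is $\kappa^s$. We are led to the exponents
$$\theta_{\rm P}(s)=\max\Big\{s,\frac{1+s}{1+3s}\Big\},\qquad\theta_{\rm S}(s)=\max\Big\{s,\frac2{2+s}\Big\}.$$

### 2.3 Dissipation of the Mechanical Energy

For $k\ge1$, define the velocity, gradient, potential energy and total energy by
$$v_k=x_k-x_{k-1},\quad g_k=\nabla f(y_{k-1}),\quad h_k=f(y_{k-1})-\tfrac12\|g_k\|^2,\quad E_k=h_k+\tfrac12\|v_k\|^2.$$
Then $v_1=-g_1$, and (2) becomes Newton's law $v_{k+1}=(1-c_k)v_k-g_{k+1}$. Expanding $\|v_{k+1}+g_{k+1}\|^2$ gives
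$$-2\langle g_{k+1},v_{k+1}\rangle=\|v_{k+1}\|^2+\|g_{k+1}\|^2-(1-c_k)^2\|v_k\|^2.\tag{3}$$
Parts (a)–(c) of the next lemma are standard.

**Lemma 1.** For all $j,k\ge1$:

- (a) $h_k\ge h_j+\langle g_j,x_k-x_j\rangle$ and $h_k\le\langle g_k,x_k\rangle$.
- (b) $\frac\mu2\|x_k\|^2\le f(x_k)\le h_k$.
- (c) $E_1=f(x_0)$ and $E_k-E_{k+1}\ge\frac12c_k\|v_k\|^2+\frac12\|g_{k+1}\|^2$.
- (d) The Polyak gauge satisfies $q_kh_k\le\|g_k\|^2$. The secant gauge satisfies $q_k\|v_k\|\le2\|g_k-g_{k-1}\|$ for $k\ge2$.

*Proof.* For (a), apply (1) to the points $y_{k-1}=x_k+g_k$, $y_{j-1}=x_j+g_j$ and $0$. Part (b) follows from strong convexity and the descent lemma. For (c), combine $h_k-h_{k+1}\ge-\langle g_{k+1},v_{k+1}\rangle$ with (3).

For the Polyak gauge, cocoercivity gives $\|\nabla f(x_k)\|\le\|g_k\|$, and convexity gives $h_k\le f(x_k)+\frac12\|g_k\|^2$. Hence $q_kh_k\le\frac12\|\nabla f(x_k)\|^2+\frac12\|g_k\|^2\le\|g_k\|^2$. For the secant gauge, use $v_k=(y_{k-1}-y_{k-2})-(g_k-g_{k-1})$ and $q_k\le1$. ∎

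## 3 Convergence Rate in Discrete Time

Call $[m,n]$, with $1\le m<n$, a *stall* if $E_n\ge E_m/2>0$. We bound its length $T=n-m$.

Replacing $f$ by $f(\sqrt{E_m}\,\cdot)/E_m$ leaves the readings unchanged, so we may assume $E_m=1$. Then $\frac12\le E_k\le1$ on the stall, and Lemma 1(c) gives
$$\sum_{k=m}^{n-1}c_k\|v_k\|^2+\sum_{k=m+1}^n\|g_k\|^2\le1.\tag{4}$$
Throughout this section, $c>0$ is a lower bound for $c_m,\dots,c_{n-1}$. Since $\|v_n\|^2\le2$, we have
$$\sum_{k=m}^n\|v_k\|^2\le3/c.\tag{5}$$

### 3.1 The Restoring Force

We begin with a discrete form of the classical virial identity.

**Lemma 2.** On a stall, for every $a$ with $m\le a<n$,
$$n-a\lesssim\frac1c+\frac1{\sqrt\mu}\Big(1+\sum_{k=a}^{n-1}c_k\|v_k\|\Big).$$

*Proof.* Lemma 1(a) and Newton's law give
$$h_{k+1}\le\langle v_k,x_k\rangle-\langle v_{k+1},x_{k+1}\rang-c_k\langle v_k,x_k\rangle+(1-c_k)\langle v_k,v_{k+1}\rangle.$$
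Add $\frac12\|v_{k+1}\|^2$ to both sides and sum over $a\le k<n$. The left side is at least $(n-a)/2$. On the right, use $\|x_k\|\le\sqrt{2/\mu}$, $\|v_k\|\le\sqrt2$ and (5). ∎

### 3.2 The Fluctuation of the Force

The next lemma improves (4) by a large factor when the particle is over damped. Its proof averages tangent planes, as in estimate sequences (Nesterov, 2004) and Zames–Falb multipliers (see Lessard et al., 2016). We choose the weights so that the averaged slope is proportional to the velocity.

**Lemma 3.** Suppose that a stall has $2c\ge c_m\ge\dots\ge c_{n-1}\ge c$ and $T\ge24/c$. Then there is an integer $a\in[m,m+2T/3]$ such that
$$\sum_{k=a+1}^n\|g_k\|^2\lesssim c+\frac1{cT},\qquad\sum_{k=a+2}^n\|g_k-g_{k-1}\|^2\lesssim\frac1{cT}.$$

*Proof.* **The averaged force.** By (5), some $r\in[m,m+T/3]$ has $\|v_r\|^2\le9/(cT)$. Define
$$P_r=1/c_r,\qquad P_k=1+(1-c_{k-1})P_{k-1}\quad(r<k\le n),\qquad\bar g_k=-v_k/P_k.$$
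The damping is nonincreasing, so induction gives $P_{k-1}\le P_k\le1/c_{k-1}$. Thus $1/(2c)\le P_k\le1/c$. Newton's law becomes
$$\bar g_k-\bar g_{k-1}=(g_k-\bar g_{k-1})/P_k.\tag{6}$$

**The averaged tangent plane.** Define affine functions
$$A_r(x)=\langle\bar g_r,x-x_r\rangle-11,\qquad A_k(x)=\Big(1-\frac1{P_k}\Big)A_{k-1}(x)+\frac{h_k+\langle g_k,x-x_k\rangle}{P_k}.$$
By (6), $A_k$ has slope $\bar g_k$. For $r\le j\le n$, (5) gives $\|x_j-x_r\|\le\sqrt{3T/c}$, so $A_r(x_j)\le6\sqrt3-11<0\le h_j$. Lemma 1(a) then yields $A_k(x_j)\le h_j$ for all $j,k\in[r,n]$.

Put $b_k=h_k-A_k(x_k)\ge0$, so that $b_r\le12$. For $k>r$ we have $b_k=(1-1/P_k)(h_k-A_{k-1}(x_k))$. Since $h_k-h_{k-1}\le\langle g_k,v_k\rangle$,
$$0\le h_k-A_{k-1}(x_k)\le b_{k-1}+\langle g_k-\bar g_{k-1},v_k\rangle.\tag{7}$$

**A second Lyapunov function.** By (6), the inner product in (7) equals $-P_k^2\langle\bar g_k-\bar g_{k-1},\bar g_k\rangle$. Divide by $P_k^2$ and use $P_k\ge P_{k-1}$. For $\Psi_k=b_k/P_k^2+\frac12\|\bar g_k\|^2$, we obtain
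$$\Psi_k+\frac{\|g_k-\bar g_{k-1}\|^2}{2P_k^2}\le\Psi_{k-1}.\tag{8}$$

**A time at which $\Psi$ is small.** Multiply (7) by $1-1/P_k$ and use (6) and (3):
$$b_k\le\Big(1-\frac1{P_k}\Big)b_{k-1}+\langle g_k-\bar g_k,v_k\rangle\le(1-c)b_{k-1}+\frac{\|v_{k-1}\|^2-\|v_k\|^2}2+2c\|v_k\|^2.$$
Summing gives $c\sum_{k=r}^{n-1}b_k\le19$. Together with (5), this provides $a\in[m+T/3,m+2T/3]$ with $b_a+\|v_a\|^2\lesssim1/(cT)$. Hence $\Psi_a\lesssim c/T$.

By (8), $\|\bar g_k\|^2\lesssim c/T$ for $k\ge a$, and $\sum_{k=a+1}^n\|g_k-\bar g_{k-1}\|^2\lesssim1/(cT)$. This proves the first bound. The second follows from
$$g_k-g_{k-1}=(g_k-\bar g_{k-1})-(1-1/P_{k-1})(g_{k-1}-\bar g_{k-2}).\qquad∎$$

### 3.3 Convergence Analysis with the Smallest Reading

**Theorem 1.** Run (2) with the law $\psi_s$. Let $\theta=\theta_{\rm P}(s)$ for the Polyak gauge and $\theta=\theta_{\rm S}(s)$ for the secant gauge. There is a constant $C_s$ such that, for all $k\ge1$,
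$$f(x_k)\le4\exp\Big(-\frac k{C_s\kappa^\theta}\Big)f(x_0).$$

*Proof.* The damping is nonincreasing and lies in $[\mu^s,1]$. Split the iterations into consecutive *phases* on which $c<c_k\le2c$, where $c\in[\mu^s/2,1/2]$ is a power of two. In such a phase every reading is at least $q=(c/2)^{1/s}$.

Consider a stall with $m,\dots,n-1$ in one phase and $T\ge24/c$. By (4), $\sum c_k\|v_k\|\le\sqrt{2cT}$. Lemma 2 therefore gives
$$T\lesssim1/c+c/\mu.\tag{9}$$
For a second bound, take $a$ from Lemma 3.

*Polyak gauge.* By (5), $\sum_{k=a+1}^{n-1}h_k\ge\frac12(\frac T3-1)-\frac3{2c}\ge\frac T{16}$. Lemmas 1(d) and 3 give $qT\lesssim c+1/(cT)$. Since $c/q\lesssim1/c$,
$$T\lesssim1/c+B(c),\qquad B(c)=c^{-(1+s)/(2s)}.$$

*Secant gauge.* Lemmas 1(d) and 3, with Cauchy–Schwarz, give $\sum_{k=a+2}^{n-1}c_k\|v_k\|\lesssim\sqrt c/q$. Apply Lemma 2 on $[a+2,n]$, whose length is at least $T/4$:
$$T\lesssim1/c+B(c),\qquad B(c)=\mu^{-1/2}c^{1/2-1/s}.$$

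Combining these with (9), the energy halves within a phase every $S(c)$ steps, for an integer
$$S(c)\lesssim1/c+\min\{c/\mu,B(c)\}.$$
The increasing power $c/\mu$ meets the decreasing power $B(c)$ at $c=\mu^{2s/(1+3s)}$ for the Polyak gauge, and at $c=\mu^{s/(2+s)}$ for the secant gauge. Summing geometric series over the phases gives $\Sigma=\sum_cS(c)\lesssim\kappa^\theta$.

Cut each phase into pieces of length $S(c)$. At most $\Sigma$ steps are left over, and every full piece halves the energy. Thus $f(x_k)\le E_k\le2^{1-(k-1)/\Sigma}f(x_0)$. ∎

### 3.4 Convergence Analysis with the Current Reading

When $\hat q_k=q_k$, the damping need not be monotone, so Lemma 3 is unavailable. Lemma 2 alone still improves on gradient descent.

**Theorem 2.** For the Polyak gauge with $c_k=\psi_s(q_k)$, the bound of Theorem 1 holds with $\theta=\max\{s,1/(1+s)\}$.

*Proof.* Consider a stall and the indices $m<k<n$. Those with $h_k<1/4$ have $\|v_k\|^2>1/2$, so by (4) their dampings sum to at most $2$. The others have $c_k\le2(4\|g_k\|^2)^s$ by Lemma 1(d).

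By (4) and Hölder's inequality, $\sum_{k=m}^{n-1}c_k\lesssim T^{1-s}$, and hence $\sum_{k=m}^{n-1}c_k\|v_k\|\lesssim T^{(1-s)/2}$. Lemma 2 with $c=\mu^s$ gives $T\lesssim\mu^{-s}+\mu^{-1/2}T^{(1-s)/2}$. So every stall has length $O(\kappa^\theta)$. ∎

## 4 Lower Bounds for Arbitrary Damping Laws

We now construct the rough valley by prescribing a trajectory and interpolating a function through it. Interpolation has been used to build hard instances by Drori and Taylor (2022) and Goujaud et al. (2023). Here we must also control the readings.

### 4.1 Construction of the Valley

Let $\delta>0$ be a sufficiently small absolute constant. In Sections 4.1 and 4.2, implied constants do not depend on $\delta$. Fix a horizon $N$ and positive parameters with
$$c\le\delta,\qquad\mu\le\delta c^2,\qquad\Gamma^2\le\delta\mu^3/c^3.\tag{10}$$

Take an orthonormal basis $e_0,\dots,e_{\lceil N/8\rceil}$, and let $H=\operatorname{diag}(2\mu,4\mu,\dots,4\mu)$. The floor of the valley runs along $e_0$. Index $k\ge1$ belongs to *block* $i(k)=\lceil k/8\rceil$, and $i(0)=1$. Given amplitudes $\gamma_0,\dots,\gamma_N$, the pushes are $p_k=\gamma_ke_{i(k)}$.

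Set $x_0=y_0=e_0$ and, for $1\le k\le N$,
$$x_k=(I-H)y_{k-1}-p_k,\qquad y_k=x_k+(1-c)(x_k-x_{k-1}).\tag{11}$$
The first equation at $k=0$ defines $y_{-1}$. Write $x_k=u_ke_0+w_k$ with $w_k\perp e_0$. The numbers $u_k$ do not depend on the amplitudes, and we require
$$|\gamma_k-\Gamma u_k|\le\delta\,\Gamma u_k.\tag{12}$$

The *vertices* are $y_{-1},y_0,x_1,y_1,\dots,y_{N-1},x_N$, in this order. The vertices $y_{k-1}$ ($k\ge0$) and $x_k$ ($k\ge1$) have *index* $k$, and we set $p(z)=p_k$ at both. The segment from $y_{k-1}$ to $x_k$ is a *kick*. The segment from $x_k$ to $y_k$, $k\ge1$, is a *drift*.

Define values $\phi$ by $\phi(x_N)=0$ and the trapezoid rule between consecutive vertices:
$$\phi(z')-\phi(z)=\langle\bar p,z'-z\rangle,\qquad\bar p=\tfrac12(p(z)+p(z')).$$
We first record the motion of this system.

**Characteristic roots.** In a coordinate of stiffness $\nu$, recursion (11) has roots $1-\rho$ and $1-\sigma$, where $\rho\sigma=\nu$ and $\rho+\sigma=c+\nu(2-c)$. By (10),
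$$\sigma=(1+O(\delta))c,\qquad\rho=(1+O(\delta))\nu/c=O(\delta c).$$
We write $\rho,\sigma$ for $\nu=2\mu$, and $\rho',\sigma'$ for $\nu=4\mu$.

**Motion along the floor.** With $u_{-1}=1$, we have $u_k-(1-\rho)u_{k-1}=\rho(1-\sigma)^k$. This gives $u_k\ge(1-\rho)^k$. Since $(1-\sigma)/(1-\rho)\le e^{-c/2}$, it follows that
$$\rho(1-e^{-ck/2})u_{k-1}\le u_{k-1}-u_k\le\rho u_{k-1}.\tag{13}$$
The $e_0$-coordinate is therefore nonincreasing along the vertices. Summing geometric series, we obtain
$$\sum_{j\ge k}u_j^2\lesssim\frac{u_k^2}\rho,\qquad\sum_{j\le k}u_j^2(1-\rho')^{2(k-j)}\lesssim\frac{u_k^2}\rho,\qquad\sum_{j\le k}u_j^2(1-\sigma')^{k-j}\lesssim\frac{u_k^2}c.\tag{14}$$

**Sideways motion.** We have
$$w_k=-\sum_{j=1}^kK_{k-j}p_j,\qquad w_k-w_{k-1}=-\sum_{j=1}^kJ_{k-j}p_j,$$
where $K_{-1}=0$ and
$$K_l=\sum_{t=0}^l(1-\rho')^t(1-\sigma')^{l-t},\qquad J_l=(1-\sigma')^l-\rho'K_{l-1}.$$
Thus $0\le K_l\le\min\{l+1,\,2(1-\rho')^l/c\}$ and $1-2cl\le J_l\le1$. Each direction receives at most eight pushes in these sums, so (14) yields
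$$\|w_k\|^2\lesssim\frac{\Gamma^2u_k^2}{c^2\rho}\lesssim\delta^3u_k^2,\qquad\|w_k-w_{k-1}\|^2\lesssim\frac{\Gamma^2u_k^2}c,\qquad\|w_k\|^2-\|w_{k-1}\|^2\lesssim\frac{\Gamma^2u_k^2}{c^2}.\tag{15}$$
For the last, one-sided bound, expand $2\langle w_k,w_k-w_{k-1}\rangle$ and use $0\le K_l\le2/c$ and $J_l\le(1-\sigma')^l$.

**Short-time motion.** Fix an index $j$, and put $\gamma=\Gamma u_j$. Consider a segment whose first vertex has index in $[j,j+n]$, where $cn\le1$. For $i\ge i(j)$, its displacement along $e_i$ is
$$-\gamma\big(\omega+O(\delta+cn)\big).\tag{16}$$
For a kick, $\omega=1$ if the kick lies in block $i$, and $\omega=0$ otherwise. For the drift from $x_k$, $\omega$ is the number of indices in $[1,k]$ that lie in block $i$.

Indeed, the amplitudes involved are $(1+O(\delta))\gamma$, and the factors $J_l$ involved are $1-O(\delta+cn)$. The spring adds only $4\mu|\langle e_i,y_{k-1}\rangle|=O(\mu\gamma/c)$ to a kick. Note also that the $e_i$-coordinate is exactly zero until the first kick of block $i\ge2$.

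Take $n=0$ in (16). A segment starting at index $j$ lowers the coordinate of its block by at least $\gamma/2$, and lowers $\phi$ by between $\gamma^2/2$ and $9\gamma^2$. Consequently, at a vertex $z$ of index $j$,
$$0\le\phi(z)\lesssim\Gamma^2u_j^2/\rho\lesssim\delta^2\mu u_j^2,\qquad|\langle p(z),z\rangle|\lesssim\Gamma^2u_j^2.\tag{17}$$

**Lemma 4.** Assume (10) and (12), and suppose that the amplitudes are nonincreasing within each block. Then there is a $1$-smooth, $\mu$-strongly convex $f$, with minimum $f(0)=0$, such that at every vertex
$$f(z)=\tfrac12\langle z,Hz\rangle+\phi(z),\qquad\nabla f(z)=Hz+p(z).$$
Moreover, $f(x_k)\ge\frac12e^{-5k\mu/c}f(x_0)$ for all $k\le N$.

*Proof.* Add the origin to the data, with $p(0)=0$ and $\phi(0)=0$. Let
$$D(z,z')=\phi(z')-\phi(z)-\langle p(z),z'-z\rangle.$$
We apply the interpolation theorem to $f-\frac\mu2\|\cdot\|^2$, with $\ell=1-\mu$. Put $G=H-\mu I$, $\Delta=z'-z$ and $\Delta p=p(z')-p(z)$. Since $\mu I\preceq G\preceq3\mu I$, Cauchy–Schwarz gives
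$$\frac{\|G\Delta+\Delta p\|^2}{2(1-\mu)}\le\frac{\|G\Delta\|^2}{12\mu}+\frac{\|\Delta p\|^2}{2(1-7\mu)}\le\tfrac14\langle\Delta,G\Delta\rangle+\|\Delta p\|^2.$$
It therefore suffices to prove, for every ordered pair of data points,
$$D(z,z')+\tfrac\mu4\|z'-z\|^2\ge\|p(z')-p(z)\|^2.\tag{18}$$
If one point is the origin, this follows from (17), because a vertex of index $j$ has norm at least $u_j$.

Otherwise, let $z$ precede $z'$, with indices $j\le k$, and put $\gamma=\Gamma u_j$. Summing over the segments between them, with displacements $dz$,
$$D(z,z')=\sum\langle\bar p-p(z),dz\rangle,\qquad D(z',z)=\sum\langle p(z')-\bar p,dz\rangle.$$

*Case 1: the same block.* All terms in both sums are nonnegative, because the amplitudes are nonincreasing. The last term of the first sum and the first term of the second are each at least $\gamma\|\Delta p\|/4$. Since $\|\Delta p\|=O(\delta\gamma)$, (18) holds in both orders.

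In the remaining cases the blocks differ, and $\|\Delta p\|^2\le(2+O(\delta))\gamma^2$.

*Case 2: the order $(z',z)$.* Terms inside the block of $z'$ are nonnegative, as in Case 1. Earlier segments have $\langle p(z'),dz\rangle=0$ and $-\langle\bar p,dz\rangle\ge0$. By (16), the drift leaving the block of $z$ contributes $(4+O(\delta))\gamma^2$, which suffices.

*Case 3: the order $(z,z')$, with $k-j\le\tau/c$.* Here $\tau\in(0,1)$ is a small absolute constant, chosen before $\delta$. Terms inside the block of $z$ are nonnegative. In each later block, (16) gives the following contributions, in units of $\gamma^2$ and up to $O(\delta+\tau)$:

- The drift entering the block contributes $8-4=4$.
- Each kick contributes $-1$.
- The drift after the $t$-th kick, $t\le7$, contributes $8-t\ge1$.

So each block that is entered contributes at least $(3-O(\delta+\tau))\gamma^2$, wherever the path stops. This proves (18).

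*Case 4: the order $(z,z')$, with $k-j>\tau/c$.* Put $t=\min\{k-j,1/\rho\}$, so that $t\ge\tau/c$. Since $K_l\ge0$, we have $\langle p(z),z'\rangle\le0$. By (14) and (17),
$$\|\Delta p\|^2-D(z,z')\lesssim\Gamma^2\sum_{l=j}^ku_l^2\lesssim\delta\,\frac{\mu^3}{c^3}\,t\,u_j^2.$$
On the other hand, (13) gives $u_l\le(1-\tau\rho/5)u_{l-1}$ whenever $l\ge\tau/(2c)$. At least $(k-j)/4$ indices in $(j,k-1]$ satisfy this condition. Hence $\|z'-z\|\ge u_j-u_{k-1}\gtrsim\tau\rho t\,u_j$, and
$$\mu\|z'-z\|^2\gtrsim\tau^3\,\frac{\mu^3}{c^3}\,t\,u_j^2.$$
This proves (18) for small $\delta$.

Finally, $f(x_k)\ge\mu u_k^2\ge\mu(1-\rho)^{2k}\ge\mu e^{-5k\mu/c}$, while $f(x_0)\le2\mu$ by (17). ∎

### 4.2 Controlling the Readings

**Lemma 5.** Let $\psi$ be any damping law, let $q\in(0,1]$, and put $c=\psi(q)$. Suppose that $c\le\delta$, that $\mu\le\delta c^2$, and that
$$\text{Polyak: }\ \frac\mu{\delta^2}\le q\le\frac{\delta\mu^2}{2c^3},\qquad\qquad\text{secant: }\ 5\mu\le q\le\delta^2\sqrt{\frac\mu c}.$$
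Then for every $N$ there is an instance on which
$$f(x_k)\ge\tfrac12e^{-5k\mu/c}f(x_0)\qquad\text{for all }k\le N.$$
In particular, $\mathcal T(1/\mu)\ge c/(5\mu)$. For the Polyak gauge, the same holds with $\hat q_k=q_k$.

*Proof.* We choose the amplitudes so that $\hat q_k=q$ along (11). By induction, the algorithm then follows (11), and Lemma 4 gives the result.

*Polyak gauge.* Take $\Gamma^2=2q\mu$, which satisfies (10). The equation $q_k=q$ is equivalent to $\gamma_k^2=R_k$, where
$$R_k=2\mu(q-2\mu)u_k^2+4\mu(q-4\mu)\|w_k\|^2+2q\phi(x_k)-8\mu\langle x_k,p_k\rangle.$$
Set $\gamma_0=\gamma_1$, and consider the box $|\gamma_k-\Gamma u_k|\le\frac\delta2\Gamma u_k$, $1\le k\le N$. The estimates (15) and (17) do not need monotone amplitudes. They give $R_k=(1+O(\delta^2))\Gamma^2u_k^2$ throughout the box. The continuous map $(\gamma_k)\mapsto(\sqrt{R_k})$ thus sends the box into itself, and Brouwer's theorem provides a fixed point.

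It remains to check monotonicity there. Let $k\ge2$, and put $\gamma=\Gamma u_k$. From $k-1$ to $k$:

- The first term of $R_k$ does not increase.
- The second increases by at most $O(q\mu\gamma^2/c^2)=O(\delta q\gamma^2)$, by (15).
- The third decreases by at least $q\gamma^2$, because of the $k$-th kick.
- The fourth changes by $O(\mu\gamma^2)=O(\delta^2q\gamma^2)$.

Hence $\gamma_k\le\gamma_{k-1}$. Lemma 4 applies, and every reading equals $q$.

*Secant gauge.* Take $\Gamma^2=\delta\mu^3/c^3$. For $k\ge1$, let $\gamma_k=(1-\delta t_k/8)\Gamma u_k$, where $t_k=k-8(i(k)-1)\in\{1,\dots,8\}$. Let $\gamma_0\in[\gamma_1,\Gamma]$. These amplitudes satisfy the hypotheses of Lemma 4.

By (13), (15) and $\Gamma^2\lesssim\rho^3$, each segment starting at index $k$ has length $O(\rho u_k)$. For $k\ge2$ we also have $\|p_k-p_{k-1}\|\ge\delta\Gamma u_k/8$. Therefore, for an absolute constant $C$,
$$q_k\ge\frac{\|p_k-p_{k-1}\|}{\|y_{k-1}-y_{k-2}\|}-4\mu\ge\frac{\delta^{3/2}}C\sqrt{\frac\mu c}-4\mu\ge2q-4\mu\ge q.$$
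The same estimate gives $q_1\ge q$ when $\gamma_0=\Gamma$, whereas $q_1\le4\mu<q$ when $\gamma_0=\gamma_1$. By continuity, some $\gamma_0$ gives $q_1=q$. The smallest reading then stays equal to $q$. ∎

### 4.3 The Optimal Damping Law

**Theorem 3.**

- (i) For the law $\psi_s$, as $\kappa\to\infty$, we have $\mathcal T(\kappa)\asymp\kappa^{\theta_{\rm P}(s)}$ with the Polyak gauge and $\mathcal T(\kappa)\asymp\kappa^{\theta_{\rm S}(s)}$ with the secant gauge. At $s=1/2$, these are $\kappa^{3/5}$ and $\kappa^{4/5}$.
- (ii) If any damping law achieves $\mathcal T(\kappa)=O(\kappa^\theta)$, then $\theta\ge1/\sqrt3$ for the Polyak gauge and $\theta\ge\sqrt3-1$ for the secant gauge. These exponents are attained by $\psi_s$ with $s=1/\sqrt3$ and $s=\sqrt3-1$, respectively.

The lower bounds for the Polyak gauge also hold with $\hat q_k=q_k$.

*Proof.* We begin with the harmonic oscillator $f(x)=\frac q2x^2$, $q<1$, on which both gauges always read $q$. Put $c=\psi(q)$. The characteristic roots satisfy
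$$z_1z_2=(1-q)(1-c),\qquad(1-z_1)(1-z_2)=q,\qquad(1-z_1)+(1-z_2)\ge c.$$
Both roots are excited from rest, because $x_k-z_2x_{k-1}=(1-z_2)z_1^kx_0$, and symmetrically. One root has $|z|^2\ge1-q-c$. If $c>0$, one root has $|1-z|\le2q/c$. Hence
$$1-e^{-1/\mathcal T(1/q)}\le\min\{q+c,\,4q/c\}.\tag{19}$$

(i) The upper bounds are Theorem 1, and (19) gives $\mathcal T(\kappa)\gtrsim\kappa^s$.

For the Polyak gauge, choose $q$ with $2q\psi_s(q)^3=\delta\mu^2$. Then $q\asymp\mu^{2/(1+3s)}$ and $c\asymp\mu^{2s/(1+3s)}$. For the secant gauge, choose $q$ with $q^2\psi_s(q)=\delta^4\mu$. Then $q\asymp\mu^{1/(2+s)}$ and $c\asymp\mu^{s/(2+s)}$.

In both cases, $c$, $\mu/c^2$ and $\mu/q$ tend to zero with $\mu$. Lemma 5 gives the remaining bounds $\kappa^{(1+s)/(1+3s)}$ and $\kappa^{2/(2+s)}$.

(ii) Suppose that a law achieves an exponent $\theta$ below the stated value. Increasing $\theta$ if necessary, assume $\theta\ge1/2$. Constants may now depend on the law. By (19), as $q\to0$,
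$$q^\theta\lesssim c=\psi(q)\lesssim q^{1-\theta}.\tag{20}$$

For the Polyak gauge, put $\mu=(2qc^3/\delta)^{1/2}$. By (20) and $\theta<2/3$, the quantities $c$, $\mu/c^2\asymp\sqrt{q/c}$ and $\mu/q\asymp\sqrt{c^3/q}$ tend to zero. Lemma 5 gives $c/\mu\lesssim\mu^{-\theta}$, that is, $c^{3\theta-1}\lesssim q^{1-\theta}$. With (20), this forces $\theta(3\theta-1)\ge1-\theta$. So $3\theta^2\ge1$, a contradiction.

For the secant gauge, put $\mu=q^2c/\delta^4$. Again $c$, $\mu/c^2$ and $\mu/q$ tend to zero, and Lemma 5 gives $c^\theta\lesssim q^{2-2\theta}$. With (20), this forces $\theta^2\ge2-2\theta$. So $\theta\ge\sqrt3-1$, a contradiction.

Attainment follows from Theorem 1. ∎

## 5 Discussions

We close with the physical meaning of the results and their limits.

**Consequence of Measuring the Spring** — Both gauges can only overestimate $\mu$. A law that treats the reading as exact is therefore over damped on rough objectives. The best law applies less than the critical damping for the measured spring. The power $s=\theta$ balances slow creeping in a rough valley against long oscillation in a smooth one.

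**Value of Knowing the Optimum** — The Polyak gauge compares the force with the potential energy, and needs $f^*$ to do so. The secant gauge compares the change in force with a single displacement, which makes it easier to deceive. Even so, the secant gauge with $s=\sqrt3-1$ improves on the exponent $3/4$ of Barré et al. (2020), using one gradient per iteration and no function values.

**What Remains Open** — For critical damping at the current Polyak ratio, we have shown that the method beats gradient descent and does not reach $\sqrt\kappa$. We have not located its exponent within $[3/5,2/3]$, because (8) uses monotonicity of the damping. In addition, our valleys have dimension proportional to the number of iterations, so the rates in a fixed dimension may be better.
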